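# The cost of finite-dimensional memory in optimal stopping of moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal stopping of a moving average of a Brownian motion or an Ornstein–Uhlenbeck process, with smooth positive weights on a finite window. We ask how much is lost by exercise rules that observe only the price and $n$ linear Markovian factors. We first prove that every such rule loses at least $cn^{-2}$. We then construct rules based on Laguerre factors that lose at most $Cn^{-2}\log^8 n$, provided the normalized jump $\beta$ of the weights at the end of the window is less than $\sqrt{27/32}$. In this range the optimal order is therefore $2$, strictly between the best strong order $3/2$ and its double. For the plain uniform average, where $\beta=1$, we locate the order between $59/32$ and $2$. The lower bound extends to American calls on the average, with binding exercise and a maturity of at least two windows.

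## 1 Introduction

This paper concerns the optimal stopping problem

$$
V=\sup_{1\le\tau\le T}\mathbb E Z_\tau,\qquad Z_t=\gamma_0S_t+\int_0^1\gamma(r)S_{t-r}\,dr,\qquad dS_t=-\kappa S_t\,dt+dW_t, \tag{1.1}
$$

where $\kappa\ge0$, $\gamma_0\le0$ and $\gamma$ is a positive $C^2$ weight. Contracts written on a moving average, or on its spread to the spot price, are common in energy markets [4]. The natural state variable is the whole path of $S$ over the window.

Bernhart, Tankov and Warin [4] replace this path by $n$ Laguerre factors, which solve a linear differential equation driven by $S$. Federico and Tankov [7] develop the method for general controlled delay equations. For optimal stopping they bound the error on the value by a multiple of the $L^2$ error on the kernels [7, Section 5.2].

We want to know how far this method can be taken. An approximate value can be accurate by accident, so we judge a factor model by the decisions it allows. Let $R_n$ be the smallest loss $V-\mathbb EZ_\sigma$ over all systems of $n$ linear factors and all exercise rules $\sigma$ that observe only the price and these factors (Definition 2.2). Set

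$$
\beta=\frac{\gamma(1)}{\gamma(0)-\kappa\gamma_0},\qquad \beta_0=\sqrt{27/32}=0.918\ldots
$$

We prove that $R_n\ge cn^{-2}$ for every $\beta$, and that

$$
R_n\le Cn^{-2}\log^8n\quad\text{if }\beta<\beta_0,\qquad\qquad R_n\le n^{-59/32+o(1)}\quad\text{if }\beta=1.
$$

The sharp range contains the spread between the uniform average and the price ($\gamma\equiv1$, $\gamma_0=-1$) as soon as $\kappa\ge0.09$. It also contains every average whose last weight is at most $91\%$ of its first. For the plain uniform average the exact order remains open.

The estimates of [4, 7] cover much more general dynamics and payoffs than ours. They pass through the strong error, that is, the distance between $Z$ and its approximation. In [4] this gives a pricing error $O(n^{-3/8}\sqrt{\log n})$. No argument of this kind can go below $n^{-3/2}$ (Remark 4.2). Such limits on the approximation of a delay are classical in systems theory [8], but they do not bound the loss of a decision rule from below.

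With finitely many exercise dates, Belomestny [3] showed under a margin condition that an approximate rule loses less than the error in its continuation values. In the regular case it loses the square of that error. This suggests the order $3$ for $R_n$, which our lower bound excludes. We know of no earlier lower bound on $R_n$, and of no upper bound better than the strong error.

The exponent $2$ arises as follows. With $n$ factors the past is resolved on the time scale $h\approx1/n$, and the unresolved part of $Z$ has size $h^{3/2}$. When waiting is worth a small amount $u$, smooth fit implies that the optimal holder waits for a further time of order $h$ with probability about $\sqrt{u/h}$. The unresolved part thus changes the value of waiting by about $h\sqrt u$, and it reverses the decision when $u\approx h^2$. This picture requires the drift of $Z$ to stay away from zero at exercise. Since that drift contains the rough term $S_{t-1}$, its size needs a separate estimate, which is where $\beta_0$ appears.

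The paper is organized as follows. Section 2 defines the rules. Section 3 rewrites the problem in terms of a forward curve and proves the square-root law for the waiting time. Section 4 contains the main results, Theorems 4.4 and 4.7. Section 5 extends the lower bound to American calls.

## 2 The stopping problem and the $n$-factor rules

Let $W$ be a Brownian motion with augmented filtration $\mathbb F=(\mathcal F_t)$, and let $T>1$. The processes $S,Z$ are given by (1.1), with $S_t=0$ for $t\le0$. The supremum in (1.1) is over $\mathbb F$-stopping times. Exercise is allowed once the first window is complete, as in the examples of [4].

**Assumption 2.1.** We have $\kappa\ge0$ and $\gamma_0\le0$, and $\gamma\in C^2([0,1])$ is strictly positive.

This assumption is in force throughout. Changing $W$ into $-W$ covers the payoff $-Z$ as well.

**Definition 2.2.** An *$n$-factor model* is an $\mathbb R^n$-valued process

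$$
dX_t=(\mathbf AX_t+\mathbf bS_t)\,dt,\qquad X_0=0,
$$

with arbitrary $\mathbf A\in\mathbb R^{n\times n}$ and $\mathbf b\in\mathbb R^n$. An *$n$-factor rule* is a stopping time, with values in $[1,T]$, of the augmented filtration $(\mathcal G_t)_{t\ge1}$ generated by $(S_s,X_s)_{1\le s\le t}$. We set

$$
R_n=V-\sup\mathbb EZ_\sigma,
$$

the supremum being over all $n$-factor models and all their rules.

**Remark 2.3.** The rules include all hitting times of $(t,S_t,X_t)$, and so the optimal rules of the approximating problems in [4, 7]. Rules that also observe the exact value of $Z_t$, such as the variant in [4, Remark 3.1], are not included.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\kappa,\gamma_0,\gamma,T$, but never on $n$ or on the factor model. We write $x\asymp y$ for $cx\le y\le Cx$.

## 3 Forward curve representation

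### 3.1 Preliminaries

Extend $\gamma$ by zero beyond $1$, and set

$$
K(s)=\gamma_0(e^{-\kappa s}-1)+\int_0^s\gamma(r)e^{-\kappa(s-r)}dr,\qquad k=K'=\gamma\mathbf 1_{[0,1)}-\kappa(\gamma_0+K).
$$

Then

$$
Z_t=\gamma_0W_t+\int_0^t\mu_s\,ds,\qquad \mu_s=\int_0^sk(s-r)\,dW_r .
$$

Multiplying $Z$ by a constant, we assume $k(0)=1$. Thus $k=\beta\mathbf 1_{[0,1)}+k_c$, where $k_c$ is Lipschitz and $k_c'$ has bounded variation. Moreover,

$$
cs\le K(s)\le Cs,\qquad |k(s)-1|\le Cs\qquad(0\le s\le T). \tag{3.1}
$$

Integration by parts gives, for any continuous path $w$ and $t_0\le t\le s\le T$,

$$
\Big|\int_{t_0}^tk(s-r)\,dw_r\Big|\le C\sup_{t_0\le r\le t}|w_r-w_{t_0}|. \tag{3.2}
$$

The *forward curve* at time $t\ge1$ is $f_t(s)=\mathbb E[\mu_{t+s}\mid\mathcal F_t]$, that is,

$$
\begin{aligned}
f_t(s)&=\int_0^tk(t+s-r)\,dW_r\\
&=\beta\big(W_t-W_{(t+s-1)\wedge t}\big)+k_c(s)W_t+\int_0^tk_c'(t+s-r)W_r\,dr .
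\end{aligned}\tag{3.3}
$$

Let $B$ be an auxiliary Brownian motion and $N_s=\int_0^sk(s-r)\,dB_r$. For $\theta\le T$ and a bounded deterministic function $f$, define

$$
U(\theta,f)=\sup_{0\le\tau\le\theta}\mathbb E\int_0^\tau\big(f(s)+N_s\big)\,ds,
$$

where $\tau$ ranges over stopping times of $B$. By (3.2) and Doob's inequality,

$$
\mathbb E\sup_{s\le\tau}N_s^2\le C\,\mathbb E\tau. \tag{3.4}
$$

We use the following facts. The first is immediate. The others follow from the theory of the Snell envelope [11, Chapter I] and the strong Markov property of Brownian motion.

**(a)** $U$ is nonnegative, continuous and nondecreasing in $\theta$, and $1$-Lipschitz in $f$ for the $L^1$ norm. If $\int_0^sf\le\int_0^s\tilde f$ for all $s\le\theta$, then $U(\theta,f)\le U(\theta,\tilde f)$. Independent randomization of $\tau$ does not increase $U$.

**(b)** At time $s$ the remaining problem has value $U(\theta-s,f^s)$, where
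$$f^s(r)=f(s+r)+\int_0^sk(s+r-y)\,dB_y.$$
The first zero $\tau$ of this continuous process is optimal, and we call it *the* optimal time. For any stopping time $\zeta\le\tau$, the time $\tau-\zeta$ is conditionally the optimal time of the remaining problem.

**(c)** The Snell envelope of $Z$ on $[1,T]$ is $Z_t+u_t$, where $u_t=U(T-t,f_t)$.

### 3.2 The waiting time near the exercise boundary

**Definition 3.1.** Let $g,\lambda,a>0$. A bounded function $f$ is *$(g,\lambda,a)$-flat* on $[0,\theta]$ if $\lambda\le a^2\min(1,g^2)$ and

$$
|f(s)+g|\le ag\,(1+s/\lambda)\qquad(0\le s\le\theta).
$$

The next result is a quantitative form of smooth fit that needs no regularity of the exercise boundary. The device of estimating derivatives of a value function by shifting an optimal rule is well known; see [6, 9].

**Proposition 3.2.** *There is $a_0\in(0,1/2]$ with the following property. Let $f$ be $(g,\lambda,a_0)$-flat, let $\tau$ be the optimal time for $u=U(\theta,f)$, and let $v=\mathbb EK(\tau)$. Then*

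$$
u\ge\frac{\min(v,\lambda)^2}{10g},\qquad\text{and}\qquad u\le\frac{v^2}{2g}\ \text{ if }v\le\lambda .
$$

**Proof.** Assume $\theta>0$ and put $\Phi(x)=U(\theta,f+xk)$. This is a supremum of affine functions of $x$, one for each stopping time $\tau'$, with slope $\mathbb EK(\tau')$. Hence $\Phi$ is nonnegative, convex, nondecreasing and Lipschitz, and $v\in\partial\Phi(0)$.

*Step 1: $\Phi'$ is locally Lipschitz.* Fix $x$ and let $F=f+xk$. For $0<\varepsilon<\min(\theta,\lambda)$, let $\Phi^\varepsilon(x)\le\Phi(x)$ be the supremum restricted to times at least $\varepsilon$. Then
$$\Phi^\varepsilon(x)=\int_0^\varepsilon F+\mathbb EU(\theta-\varepsilon,F^\varepsilon).$$
The difference between $F^\varepsilon$ and $F(\varepsilon+\cdot)+B_\varepsilon k$ has standard deviation $O(\varepsilon^{1/2})$ on $[1-\varepsilon,1]$ and $O(\varepsilon^{3/2})$ elsewhere. Its expected $L^1$ norm is therefore $O(\varepsilon^{3/2})$. With

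$$
D(\varepsilon,y)=U\big(\theta-\varepsilon,F(\varepsilon+\cdot)+yk\big)-\Phi(x+y),
$$

we obtain

$$
\mathbb E\Phi(x+B_\varepsilon)-\Phi(x)=\Phi^\varepsilon(x)-\Phi(x)-\int_0^\varepsilon F-\mathbb ED(\varepsilon,B_\varepsilon)+O(\varepsilon^{3/2}). \tag{3.5}
$$

Let $\tau'$ and $\tau''$ be optimal for the first and second problems in $D$, and let $\tau^\circ=\tau''\wedge(\theta-\varepsilon)$. Using $\tau'$ in the second problem and $\tau^\circ$ in the first gives

$$
\begin{aligned}
D&\le\mathbb E\Big[\int_{\tau'}^{\tau'+\varepsilon}F-\int_0^\varepsilon F\Big],\\
-D&\le\mathbb E\Big[\int_0^\varepsilon F-\int_{\tau^\circ}^{\tau^\circ+\varepsilon}F+\int_{\tau^\circ}^{\tau''}(F+yk+N)^+\Big].
\end{aligned}\tag{3.6}
$$

In particular $|D|\le C\varepsilon(1+\|F\|_\infty+|y|)$. The left side of (3.5), divided by $\varepsilon$, is thus nonnegative and locally bounded uniformly in $\varepsilon$. It converges to $\Phi''/2$ in the sense of distributions, so $\Phi'$ is locally Lipschitz. The convergence also holds at each point where $\Phi''$ exists.

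*Step 2: the size of $\Phi''$.* Let $x\in[-g,0]$ be such a point, with $\Phi(x)>0$ and $\Phi'(x)\le\lambda$. By flatness and (3.1),

$$
F(s)^+\le|F(s)+g-x|\le Ca_0g\,(1+s/\lambda).
$$

With $m=\mathbb E\tau'+\mathbb E\tau''$, inequalities (3.4) and (3.6) yield

$$
|D(\varepsilon,y)|\le C\varepsilon\big(a_0g(1+m/\lambda)+\sqrt m+|y|\big). \tag{3.7}
$$

As $(\varepsilon,y)\to0$, both $\tau'$ and $\tau''$ are $o(1)$-optimal for $\Phi(x)$. Their slopes therefore have upper limit at most $\Phi'(x)$, and (3.1) gives $\limsup m\le C\lambda$. Since $\sqrt\lambda\le a_0g$, the bound of Step 1 and Fatou's lemma give
$$\limsup_{\varepsilon\to0}\varepsilon^{-1}\mathbb E|D(\varepsilon,B_\varepsilon)|\le Ca_0g.$$

The optimal time for $\Phi(x)>0$ is almost surely positive. Replacing it by its maximum with $\varepsilon$ shows that $\Phi(x)-\Phi^\varepsilon(x)=o(\varepsilon)$. Now (3.5) gives $|\tfrac12\Phi''(x)-(g-x)|\le Ca_0g$. For $a_0$ small, we conclude that $g\le\Phi''(x)\le5g$.

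*Step 3: integration.* Suppose that $x_0\in[-g/2,0]$ and $\Phi'(x_0)\le\lambda$. Then $\Phi$ vanishes somewhere in $[-g,x_0]$, for otherwise Step 2 would give $\Phi'(x_0)\ge g^2/2>\lambda$. At the largest such zero, $\Phi'=0$. Integrating $2\Phi'\Phi''$ from there gives

$$
2g\,\Phi(x_0)\le\Phi'(x_0)^2\le10g\,\Phi(x_0).
$$

If $v\le\lambda$, take $x_0=0$. If $v>\lambda$, take $x_0\in[-g/2,0]$ with $\Phi'(x_0)=\lambda$. If there is no such point, then $\Phi'>\lambda$ on $[-g/2,0]$, and $u\ge\lambda g/2\ge\lambda^2/g$. $\square$

**Proposition 3.3.** *There are $a_1,c_1\in(0,1)$ with the following property. Let $f$ be $(g,g\sqrt h,a_1)$-flat and let $\tau$ be the optimal time for $u=U(\theta,f)$. Then*

$$
\mathbb E[\tau\wedge h]\le C\sqrt{hu/g},\qquad\text{and}\qquad \mathbb E[\tau\wedge h]\ge c\sqrt{hu/g}\ \text{ if }u\le c_1gh .
$$

**Proof.** Put $\lambda=g\sqrt h$ and $v=\mathbb EK(\tau)$. Flatness implies $h\le\lambda$ and $h\le(a_1g)^2$. If $v\ge\lambda$, then $u\ge gh/10$. The first claim is then trivial, and the second is vacuous for $c_1<1/10$. So assume $v<\lambda$, in which case $v^2\asymp gu$.

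Let $v_s$ be the optional projection of $K((\tau-s)^+)$. It is continuous because the filtration is Brownian. Define

$$
\zeta=\tau\wedge h\wedge\inf\{s:|B_s|\ge a_1g\ \text{ or }\ v_s\ge\lambda\},\qquad M=\mathbb E\zeta+v^2/g^2 .
$$

For $a_1$ small, (3.2) shows that $f^s$ is $(g,\lambda,a_0)$-flat for all $s\le\zeta$. In particular $f(s)+N_s\in[-3g/2,-g/2]$ up to $\zeta$. By (b),
$$\mathbb EU(\theta-\zeta,f^\zeta)\asymp u+g\,\mathbb E\zeta.$$
Proposition 3.2, applied at time $\zeta$, gives the first of the relations

$$
\mathbb Ev_\zeta^2\asymp g^2M,\qquad v-C\,\mathbb E\zeta\le\mathbb Ev_\zeta\le Cv .
$$

The second follows from $\mathbb Ev_\zeta=\mathbb EK(\tau-\zeta)$, the Lipschitz property of $K$, and (3.1). Markov's inequality gives

$$
\mathbb P(\zeta<\tau)\le\frac{\mathbb E\zeta}h+\frac{\mathbb EB_\zeta^2}{(a_1g)^2}+\frac{\mathbb Ev_\zeta^2}{\lambda^2}\le\frac{CM}h .
$$

Since $v_\zeta\le\lambda$, we have $g^2M\le C\lambda v$. Hence

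$$
\mathbb E[\tau\wedge h]\le\mathbb E\zeta+h\,\mathbb P(\zeta<\tau)\le CM\le C\sqrt h\,v/g,
$$

which is the first claim.

For the second, note that $v_\zeta=0$ on $\{\zeta=\tau\}$. By the Cauchy–Schwarz inequality,

$$
v\le C\,\mathbb E\zeta+\big(\mathbb P(\zeta<\tau)\,\mathbb Ev_\zeta^2\big)^{1/2}\le\frac{CgM}{\sqrt h}=\frac{Cg\,\mathbb E\zeta}{\sqrt h}+\frac{Cv^2}\lambda .
$$

If $u\le c_1gh$, then $v\le\sqrt{10c_1}\,\lambda$. For $c_1$ small the last term is at most $v/2$, and so $\mathbb E[\tau\wedge h]\ge\mathbb E\zeta\ge c\sqrt h\,v/g$. $\square$

## 4 Markovian exercise rules

### 4.1 Preliminaries

Fix an $n$-factor model. For some matrix $\mathbf M$ of size $n+1$,
$$(S_1,X_1)=\int_0^1e^{\mathbf M(1-r)}\mathbf e^0\,dW_r,$$
where $\mathbf e^0$ is the first basis vector. Let $\mathcal E$ be the span of the components of $r\mapsto e^{\mathbf M(1-r)}\mathbf e^0$. This space is translation invariant and has dimension at most $n+1$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$ in $L^2(0,1)$.

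The $\sigma$-field $\mathcal G_t$ is generated by $(S_1,X_1)$ and the increments of $W$ on $[1,t]$. We use a bar for conditional expectation given $\mathcal G_t$. Thus

$$
\bar f_t(s)=\bar f_1(t-1+s)+\int_1^tk(t+s-r)\,dW_r, \tag{4.1}
$$

and the unresolved part of the drift is

$$
\xi_t:=\mu_t-\bar\mu_t=\int_0^1\big[(I-\Pi)k(t-\cdot)\big](r)\,dW_r\qquad(t\ge1). \tag{4.2}
$$

The processes $\xi$ and $Z-\bar Z$ are centred, $\mathcal F_1$-measurable and independent of $\mathcal G_T$. The best rule of the model therefore maximizes $\mathbb E\bar Z_\sigma$. It is the first zero $\bar\tau$ of $\bar u_t=U(T-t,\bar f_t)$.

The next proof uses the usual rank argument for lower bounds in model reduction [8]. The additional point is uniformity over all monotone weights $q$, which is needed because the survival function of $\bar\tau$ is unknown.

**Proposition 4.1.** *Let $1<t_1<t_2<\min(T,2)$ and $h=\min(t_1-1,2-t_2)/(9n)$. Let $t\in[t_1,t_2]$, and let $q:[0,\infty)\to[0,1]$ be nonincreasing and vanish beyond $T-t$. Set*

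$$
Q(r)=\int_0^\infty q(s)\,k(t+s-r)\,ds,\qquad 0\le r\le1 .
$$

*For $n$ large, uniformly in $t$, $q$ and the factor model,*

$$
\operatorname{dist}_{L^2(0,1)}(Q,\mathcal E)\ge c\sqrt h\int_0^hq .
$$

**Proof.** Put $m=\int_0^hq$ and $J=4(n+1)$. For $y\in(h/2,h)$, the points
$$r_j=t-1+y+jh,\qquad -J-1\le j<J,$$
lie in $[0,1]$. Let $\nabla$ denote the backward difference with step $h$. Write $Q=\beta Q_0+Q_c$, where $Q_0(r)=\int_0^{(r-t+1)^+}q$ and $Q_c$ is the contribution of $k_c$.

The second derivative $k_c''$ is a finite measure, and $q$ has integral at most $2m$ over any interval of length $2h$. Hence $|\nabla^2Q_c|\le Chm$, and the sequence $(\nabla^2Q_c(r_j))_{|j|<J}$ has Euclidean norm at most $C\sqrt h\,m$.

The first differences $\nabla Q_0(r_j)$ vanish for $j<0$ and lie in $[m/2,m]$ for $j=0$. For $j\ge1$ they form a nonincreasing sequence in $[0,m]$. So $d_j=\nabla^2Q_0(r_j)$ satisfies

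$$
d_j=0\ \ (j<0),\qquad d_0\ge m/2,\qquad \sum_j|d_j|\le2m .
$$

The triangular matrix $\mathbf D=(d_{i-j})_{1\le i,j\le J}$ therefore has norm at most $2m$ and determinant at least $(m/2)^J$. It follows that at least $J/2$ of its singular values are at least $m/8$.

For $\psi\in\mathcal E$, translation invariance shows that $\mathbf G=(\nabla^2\psi(r_{i-j}))$ has rank at most $J/4$. By the Eckart–Young theorem,

$$
\frac J4\Big(\frac{\beta m}8\Big)^2\le\|\beta\mathbf D-\mathbf G\|_{HS}^2\le J\sum_{|j|<J}\big|\nabla^2(\beta Q_0-\psi)(r_j)\big|^2 .
$$

For $n$ large the contribution of $Q_c$ can be absorbed. Since $\nabla^2$ has norm at most $4$, we get $\sum_j|(Q-\psi)(r_j)|^2\ge(\beta m/128)^2$. Integrating over $y\in(h/2,h)$ proves the claim. $\square$

**Remark 4.2.** Take $t=t_1$ and $q=\mathbf 1_{[0,t_2-t_1]}$. By (4.2), the conditional standard deviation of $Z_{t_2}-Z_{t_1}$ given $\mathcal G_T$ is at least $cn^{-3/2}$. Thus no function of $n$ factors and the price approximates $Z$ with strong order above $3/2$. Proposition 4.5 below attains this order up to logarithms.

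### 4.2 The lower bound

We first show that, with a probability bounded below uniformly in the model, the exercise boundary is approached along a flat curve.

**Proposition 4.3.** *There are $1<t_1<t_2<\min(T,2)$ and $\eta,\delta_0>0$, independent of the factor model, with the following property. For $0<\delta<\delta_0$ let*
$$\rho=\inf\{t\ge1:\bar u_t\le\delta\},\qquad g=-\bar f_\rho(0).$$
*Then the event*

$$
A=\big\{t_1\le\rho\le t_2,\quad \eta\le g\le C,\quad |\bar f_\rho(s)+g|\le a_1g+Cs\ \text{ for all }s\le T-\rho\big\}
$$

*has probability at least $c$.*

**Proof.** By (3.4) and the Cauchy–Schwarz inequality, there is $C_0$ such that
$$\mathbb E\big[\tau\sup_{s\le\tau}|N_s|\big]\le C_0\,\mathbb E\tau\qquad\text{for all }\tau\le T.$$
Hence

$$
U(\theta,f)=0\quad\text{if }\int_0^sf\le-C_0s\ \text{ for all }s\le\theta. \tag{4.3}
$$

By (3.1) we can choose $r_0,c_0>0$ such that $1+2r_0<\min(T,2)$, that $k\ge1/2$ on $[0,r_0]$, and that
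$$K(r+s)-K(r)\ge c_0s\qquad(r\le r_0,\ s\le T-1).$$
Let $t_1=1+r_0$ and $t_2=t_1+b$, where $0<b\le r_0$. Let $w$ be the path starting from $w_1=0$ with slope $H_1\ge0$ on $[1,t_1]$ and slope $-H_2/b$ on $[t_1,t_2]$. Here we may take $H_1=0$ and $b=r_0$; other choices are used in Section 5.

The curves $f^w_t(s)=\int_1^tk(t+s-r)\,dw_r$ are bounded and Lipschitz in $s$, say with constant $\Lambda$. They satisfy $f_t^w(0)\ge0$ for $t\le t_1$, and
$$\int_0^sf^w_{t_2}\le(CH_1-c_0H_2)s.$$
Choose $H_2$, depending only on $H_1$, so that the right side is at most $-(C_0+1)s$.

Next, there are $\eta\in(0,1)$ and $\delta_0>0$ such that

$$
U(\theta,f)\ge\delta_0\quad\text{if }\theta\ge T-t_2\text{ and }f(s)\ge-2\eta-\Lambda s\text{ for all }s. \tag{4.4}
$$

Indeed, stop at a small time $\varepsilon$ if $B_\varepsilon\le0$, and at $2\varepsilon$ otherwise. This earns at least $c\varepsilon^{3/2}-4\eta\varepsilon-2\Lambda\varepsilon^2$, and it suffices to choose $\varepsilon$ and then $\eta$ small.

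Let $A_0$ be the event that $|\bar f_t(s)-f_t^w(s)|\le a_1\eta/2$ for all $t\in[1,t_2]$ and $s\le T-t$. By (4.1) and (3.2), it occurs when $\bar f_1$ and $W-W_1-w$ are both uniformly small enough. These two conditions are independent, and the second has a fixed positive probability.

For the first, $f_1$ is the sum of the centred Gaussian process $\bar f_1$ and an independent process. Anderson's inequality [2] gives
$$\mathbb P(\|\bar f_1\|_\infty\le r)\ge\mathbb P(\|f_1\|_\infty\le r),$$
and the right side is positive for each $r>0$ by (3.2). Hence $\mathbb P(A_0)\ge c$.

On $A_0$ we have $|\bar f_t(s)-\bar f_t(0)|\le a_1\eta+\Lambda s$ for $t\le t_2$. By (4.4), $\bar u_t\ge\delta_0$ whenever $\bar f_t(0)\ge-\eta$, and in particular for $t\le t_1$. By (4.3), $\bar u_{t_2}=0$. Therefore $A_0\subset A$. $\square$

**Theorem 4.4.** *Under Assumption 2.1, $R_n\ge cn^{-2}$ for all $n\ge1$.*

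**Proof.** Since $R_n$ is nonincreasing, we may take $n$ large. Fix a factor model. Take $t_1,t_2,\rho,A$ from Proposition 4.3 and $h\asymp1/n$ from Proposition 4.1, and let $0<\delta\le c_1\eta h$.

The event $A$ belongs to $\mathcal G_\rho$. On $A$ we have $\bar u_\rho=\delta$, and the curve $\bar f_\rho$ is $(g,g\sqrt h,a_1)$-flat. Set $q(s)=\mathbb P(\bar\tau>\rho+s\mid\mathcal G_\rho)$. Proposition 3.3 gives
$$\int_0^hq\ge c\sqrt{h\delta}\qquad\text{on }A.$$

Since $\xi$ is independent of $\mathcal G_T$, on $A$ we have

$$
\mathbb E\big[Z_{\bar\tau}-Z_\rho\mid\mathcal G_\rho,\xi\big]=\delta+Y,\qquad Y=\int_0^{T-\rho}q(s)\,\xi_{\rho+s}\,ds .
$$

Given $\mathcal G_\rho$, the variable $Y$ is centred Gaussian. By (4.2), its standard deviation is the distance estimated in Proposition 4.1, with $t=\rho$. On $A$ it is therefore at least $c_2h\sqrt\delta$, where $c_2$ does not depend on $\delta$. Choose $\delta=(c_2h)^2$, so that this standard deviation is at least $\delta$.

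A holder with full information can stop at $\rho$ on $A\cap\{Y<-2\delta\}$, and at $\bar\tau$ otherwise. Hence

$$
V-\mathbb EZ_{\bar\tau}\ge\delta\,\mathbb P\big(A\cap\{Y<-2\delta\}\big)\ge c\delta\ge cn^{-2}.
$$

As $\bar\tau$ is the best rule of the model, the theorem follows. $\square$

### 4.3 The upper bound

We use the factors of [4, 7], but allow their scale to grow with $n$, as in rational approximations of a delay [10]. For $n$ large, let

$$
1\le p\le\frac n{4\log n},\qquad h=(np)^{-1/2},\qquad L=\log(1/h).
$$

The constants below do not depend on $p$.

The Laguerre functions $(l_j)_{j\ge0}$ of scale $p$ form an orthonormal basis of $L^2(0,\infty)$. Their Laplace transforms are $\sqrt{2p}\,\Theta(z)^j/(z+p)$, where $\Theta(z)=(z-p)/(z+p)$, and they satisfy

$$
l_j'=-p\,l_j-2p\sum_{i<j}l_i. \tag{4.5}
$$

So $X^j_t=\int_0^tl_j(r)S_{t-r}\,dr$, $0\le j<n$, is an $n$-factor model.

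Let $\gamma^n$ be the projection of $\gamma$ onto $l_0,\dots,l_{n-1}$. Define $Z^n,K^n,k^n$ and the forward curves $f^n_t$ with $\gamma^n$, on $[0,\infty)$, in place of $\gamma$. Since $Z^n_t$ is linear in the Markov process $(S_t,X_t)$, so is $f^n_t(s)=\partial_s\mathbb E[Z^n_{t+s}\mid\mathcal F_t]$.

**Proposition 4.5.** *We have*
$$\|k-k^n\|^2_{L^2(0,T)}\le Ch,\qquad \|K-K^n\|^2_{L^2(0,T)}\le Ch^3.$$
*Moreover, let $\chi=L\sqrt h\,\mathbf 1_{[0,h]}$. There is an event $\Omega_0$ with $\mathbb P(\Omega_0^c)\le Ch^4$ on which*

$$
\Big|\int_0^s(f_t-f^n_t)\Big|\le\int_0^s\chi, \tag{4.6}
$$

$$
|f_t(s)|\le CL,\qquad |f_t(s)-f_{t'}(s')|\le CL\sqrt{|t-t'|+|s-s'|+h}, \tag{4.7}
$$

*whenever $1\le t\le t+s\le T$ and $1\le t'\le t'+s'\le T$.*

**Proof.** We have
$$|\Theta(1+i\omega)|^{2n}\le\exp\Big(-\frac{4np}{(p+1)^2+\omega^2}\Big).$$
For $|\omega|\le p+1$ this is at most $e^{-n/(2p)}\le n^{-2}\le h^2$. For $|\omega|>p+1$ it is at most $e^{-2/(h\omega)^2}$. Hence

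$$
\frac{|\Theta(1+i\omega)|^{2n}}{1+\omega^2}\le\min(h^2,\omega^{-2}). \tag{4.8}
$$

The remainder $\Delta=\gamma-\gamma^n$ has Laplace transform $\Theta^n\hat\psi$, where $\psi=\sum_j\langle\gamma,l_{n+j}\rangle l_j$ and $\|\psi\|=\|\Delta\|$. Also $|\hat\gamma(-1+i\omega)|^2\le C/(1+\omega^2)$, since $\gamma$ has compact support and bounded variation. Parseval's identity, the Cauchy–Schwarz inequality and (4.8) give

$$
\|\Delta\|^2=\langle e^r\gamma,e^{-r}\Delta\rangle\le C\|\psi\|\Big(\int\min(h^2,\omega^{-2})\,d\omega\Big)^{1/2}.
$$

Thus $\|\Delta\|^2\le Ch$. The transform of $K-K^n$ is $\Theta^n\hat\psi/(z+\kappa)$, so (4.8) also gives
$$\|e^{-r}(K-K^n)\|^2\le h^2\|\psi\|^2\le Ch^3.$$
Since $k-k^n=\Delta-\kappa(K-K^n)$, the first two claims follow.

For the rest we use the Dudley and Borell–TIS inequalities [1] in the following form. Let $G$ be a centred Gaussian field on a bounded planar set, with standard deviations at most $\varsigma$. Suppose its increments have standard deviation at most $\varsigma\Lambda|x-x'|^{1/2}$, with $\Lambda\ge2$. Then

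$$
\mathbb P\big(\sup|G|>\varsigma(C\sqrt{\log\Lambda}+y)\big)\le2e^{-y^2/2}\qquad(y>0).
$$

Apply this to the three fields
$$f_t(s)-f^n_t(s),\qquad \int_0^s(f_t-f_t^n),\qquad \frac{W_t-W_s}{\sqrt{|t-s|+h}},$$
with $\varsigma=C\sqrt h$, $Ch^{3/2}$ and $1$ respectively. We may take $\Lambda=n^C$, because (4.5) bounds the supremum and the variation of $k^n$ on $[0,T]$ by a power of $n$.

Since $\log n\le2L$, the three fields are bounded by $L\sqrt h$, $Lh^{3/2}$ and $L$, outside an event of probability at most $Ce^{-cL^2}$. The first two bounds give (4.6). The third gives (4.7) by (3.3). $\square$

Next we show that exercise is rarely optimal when the drift is close to zero. We test optimality against a rule with a square-root boundary. The link between such boundaries and Hermite functions goes back to Breiman [5] and Shepp [12].

**Proposition 4.6.** *Let $0<\nu<27/(32\beta^2)$. For $t\in[1,T]$, $0\le\theta\le T-t$ and $\varepsilon>0$,*

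$$
\mathbb P\big(|\mu_t|\le\varepsilon,\ U(\theta,f_t-\varepsilon)=0\big)\le C_\nu\,\varepsilon\,(1+\theta/\varepsilon^2)^{-\nu}.
$$

**Proof.** The variance of $\mu_t$ is bounded below, so $\mathbb P(|\mu_t|\le\varepsilon)\le C\varepsilon$. By this bound and monotonicity in $\theta$, we may assume that $\theta\le1$ and that $\ell=\log(\theta/\varepsilon^2)$ is large.

*Step 1: a test rule.* Let $\varphi$ be the standard normal density and $\psi(y)=-\varphi'''(y)=(y^3-3y)\varphi(y)$. For $s\ge2\varepsilon^2$, write $r=s-\varepsilon^2$ and set

$$
\pi(s,x)=c_3\,\varepsilon^3r^{-2}\,\psi(x/\sqrt r)\,\mathbf 1_{\{x>\sqrt{3r}\}} .
$$

This function solves the heat equation for $x>\sqrt{3r}$ and vanishes on the boundary. For $c_3$ small, $\pi(2\varepsilon^2,\cdot)$ is dominated by the density of $B_{2\varepsilon^2}$.

Define a randomized stopping time $\zeta$ as follows. Wait until $2\varepsilon^2$, and then continue with probability equal to the ratio of these two densities. After that, stop when $B_s$ hits $\sqrt{3r}$, or at time $\theta$. By uniqueness for the heat equation, $\pi(s,\cdot)$ is the density of $B_s$ on $\{\zeta>s\}$ for $2\varepsilon^2\le s<\theta$.

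We have $\int_{\sqrt3}^\infty\psi=2\varphi(\sqrt3)$ and $\int_{\sqrt3}^\infty y\psi(y)\,dy=3\sqrt3\,\varphi(\sqrt3)$. So for these $s$, and some $\alpha\asymp\varepsilon^3$,

$$
q(s):=\mathbb P(\zeta>s)=\alpha r^{-3/2},\qquad \mathbb E[B_s;\zeta>s]=\frac{3\sqrt3}2\,\frac\alpha r .
$$

For $s<2\varepsilon^2$ these two quantities are $1$ and $0$.

For $s<1$ we have $|N_s-B_s|\le C\int_0^s|B_y|\,dy$. For $y\le s$, the Gaussian tail bound gives
$$\mathbb E[|B_y|;\zeta>s]\le Cq(s)\sqrt{s\log(e/q(s))}\le Cq(s)\sqrt{s\ell}.$$
Since $\int_0^\theta s^{3/2}q(s)\,ds\le C\alpha$, we obtain

$$
\mathbb E\int_0^\zeta N_s\,ds\ge\alpha\Big(\frac{3\sqrt3}2\,\ell-C\sqrt\ell\Big).
$$

*Step 2: the test rule rarely fails.* On the event in the statement, $\zeta$ earns at most zero against the curve $f_t-\varepsilon$. As $|\mu_t|\le\varepsilon$ and $\int q\le C\varepsilon^2$, this forces

$$
Y:=\int_0^\theta q(s)\big(f_t(s)-\mu_t\big)\,ds\le-\alpha\Big(\frac{3\sqrt3}2\,\ell-C\sqrt\ell\Big). \tag{4.9}
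$$

By (3.3), $f_t(s)-\mu_t$ equals $-\beta(W_{t-1+s}-W_{t-1})$ plus a term with standard deviation at most $Cs$. Hence

$$
(\operatorname{Var}Y)^{1/2}\le\beta\Big(\int_0^\theta\Big(\int_s^\theta q\Big)^2ds\Big)^{1/2}+C\int_0^\theta s\,q(s)\,ds\le\alpha\big(2\beta\sqrt\ell+C\big).
$$

Conditioning on a value of $\mu_t$ in $[-\varepsilon,\varepsilon]$ does not increase the variance of $Y$. It moves the mean by at most $C(\operatorname{Var}Y)^{1/2}$. The conditional probability of (4.9) is therefore at most

$$
\exp\Big(-\frac12\Big(\frac{3\sqrt3}{4\beta}\sqrt\ell-C\Big)^2\Big)\le C_\nu e^{-\nu\ell}.
$$

Multiplying by $\mathbb P(|\mu_t|\le\varepsilon)$ completes the proof. $\square$

Our rule solves the finite-dimensional problem after charging a small fee for the first $h$ units of waiting time:

$$
\sigma=\inf\{t\ge1:\ U(T-t,f^n_t-\chi)=0\}.
$$

It is a hitting time of $(t,S_t,X_t)$, and $\sigma\le T$.

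**Theorem 4.7.** *Under Assumption 2.1, let $0<\nu<27/(32\beta^2)$. For $n$ large and $1\le p\le n/(4\log n)$,*

$$
V-\mathbb EZ_\sigma\le C_\nu\,L^7\,h^{\min(2,\,1+\nu)} .
$$

**Proof.** Increasing $\nu$ slightly if necessary, assume $\nu\ne1$. Let $\tau^*$ be the first zero of $u_t$. On $\Omega_0$, (4.6) and (a) give

$$
U(T-t,f_t-2\chi)\le U(T-t,f_t^n-\chi)\le u_t .
$$

Hence, on $\Omega_0$,

$$
\sigma\le\tau^*,\qquad U(T-\sigma,f_\sigma-2\chi)=0. \tag{4.10}
$$

We have $V=\mathbb E[Z_{\sigma\wedge\tau^*}+u_{\sigma\wedge\tau^*}]$, and $\sup|Z|$ and $\sup u$ are square integrable. Also $u_T=0$. Therefore

$$
V-\mathbb EZ_\sigma\le\mathbb E[u_\sigma;\Omega_1]+Ch^2,\qquad\Omega_1=\Omega_0\cap\{\sigma<T\}. \tag{4.11}
$$

*Step 1: the loss at a given drift.* Fix an outcome in $\Omega_1$. Put $g=-f_\sigma(0)$, and let $\tau$ be the optimal time for $U(T-\sigma,f_\sigma)$ with this curve and horizon frozen. Using $\tau$ in (4.10) gives

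$$
u_\sigma\le2L\sqrt h\;\mathbb E[\tau\wedge h]\le2Lh^{3/2}.
$$

Suppose that $g\ge g_*:=C_*L^2\sqrt h$, with $C_*$ large, and put $\lambda=g\sqrt h$. Then $h\le\lambda\le CL\sqrt h$, and (4.7) gives

$$
|f_\sigma(s)+g|\le CL\sqrt{s+h}\le CL\sqrt\lambda\,(1+s/\lambda)\le a_1g\,(1+s/\lambda).
$$

So $f_\sigma$ is $(g,\lambda,a_1)$-flat. Proposition 3.3 yields $u_\sigma\le CLh\sqrt{u_\sigma/g}$, that is, $u_\sigma\le CL^2h^2/g$. In all cases,

$$
u_\sigma\le\frac{CL^3h^2}{\max(g,g_*)}\qquad\text{on }\Omega_1. \tag{4.12}
$$

*Step 2: the probability of a small drift.* Let $g_*\le\varepsilon\le1$, and consider an outcome in $\Omega_1\cap\{g\le\varepsilon\}$. By (4.10), $f_\sigma(0)\le2L\sqrt h$, since otherwise a short deterministic wait would be profitable. Thus $|f_\sigma(0)|\le\varepsilon$.

There is an integer $j\ge0$ such that $t=T-j\varepsilon^2$ lies in $[\sigma,\sigma+\varepsilon^2)$. By (4.7) and (4.10), with $\varepsilon'=CL\varepsilon$,
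$$|\mu_t|\le\varepsilon',\qquad U(j\varepsilon^2,f_t-\varepsilon')=0.$$
Proposition 4.6 and the inequality $\varepsilon^2\ge h$ give

$$
\mathbb P(\Omega_1\cap\{g\le\varepsilon\})\le C_\nu L\varepsilon\sum_{0\le j\le T/\varepsilon^2}\Big(1+\frac j{CL^2}\Big)^{-\nu}\le C_\nu L^3\,\varepsilon\,h^{\min(0,\,\nu-1)} .
$$

Summing over the $O(L)$ values $\varepsilon=2^ig_*\le1$, we get
$$\mathbb E\Big[\frac1{\max(g,g_*)};\,\Omega_1\Big]\le C_\nu L^4h^{\min(0,\,\nu-1)}.$$
Together with (4.11) and (4.12), this proves the theorem. $\square$

Taking $p=n/(4\log n)$ and combining with Theorem 4.4 gives the announced rates.

**Corollary 4.8.** *Let Assumption 2.1 hold and let $n\ge2$. If $\beta<\sqrt{27/32}$, then*

$$
cn^{-2}\le R_n\le Cn^{-2}\log^8n .
$$

*If $\beta=1$, then $cn^{-2}\le R_n\le C_\varepsilon n^{-59/32+\varepsilon}$ for every $\varepsilon>0$.*

**Remark 4.9.** For $\beta<\beta_0$, suitably scaled Laguerre factors are thus optimal among all linear factors, up to logarithms. With a fixed scale $p$, Theorem 4.7 gives a loss $O(n^{-1}\log^7n)$ in this range. The restriction on $\beta$ enters only through Proposition 4.6, and we do not know whether $\beta_0$ is a true threshold.

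## 5 Application to American options

We now turn to calls on the moving average, the type of contract discussed in [7, Section 5.2]. Let $\gamma_0=0$ and fix a strike $z_*\in\mathbb R$, on which constants may now depend.

A rule takes values in $[1,T]\cup\{\infty\}$, where $\infty$ means that the option lapses. It pays $(Z_\sigma-z_*)\mathbf 1_{\{\sigma\le T\}}$. Exercise is thus binding: a holder who exercises out of the money bears the loss. With full information this makes no difference, and the value is

$$
V^{\rm call}=\sup_{1\le\tau\le T}\mathbb E(Z_\tau-z_*)^+ .
$$

**Theorem 5.1.** *Let Assumption 2.1 hold, with $\gamma_0=0$ and $T\ge2$. Every $n$-factor rule $\sigma$ satisfies*

$$
\mathbb E\big[(Z_\sigma-z_*)\mathbf 1_{\{\sigma\le T\}}\big]\le V^{\rm call}-cn^{-2}.
$$

**Proof.** For an initial moneyness $z$, put $z_s=z+\int_0^s(f+N)$ and replace $U$ by

$$
U_z(\theta,f)=\sup_\tau\mathbb E\big[z_\tau\mathbf 1_{\{\tau\le\theta\}}\big]-z\ \ge\ U(\theta,f).
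$$

The optimal time is the first zero of $U_{z_s}(\theta-s,f^s)$, or $\infty$ if there is none. With the convention $K(\infty)=0$, a rule $\tau$ again has slope $\mathbb EK(\tau)$ in the direction $k$.

*Step 1: slopes still control durations.* Suppose that $2\le z\le\Gamma$, $|f|\le\Gamma$ and $\theta\ge1/\Gamma$, and let constants depend on $\Gamma$. We claim that every $\varepsilon$-optimal $\tau$ satisfies

$$
\mathbb E[\tau\wedge\theta]\le C\big(\mathbb EK(\tau)+\varepsilon\big). \tag{5.1}
$$

Let $\zeta=\theta_0\wedge\inf\{s:|B_s|=1\}$, with $\theta_0<1/\Gamma$ so small that $z_s\ge1$ up to $\zeta$. Put $A_s=\{s<\tau\wedge\zeta\}$. Exercising at time $s$ on $A_s$ improves on $\tau$ by at most $\varepsilon$. On $A_s$, the conditional second moment of $\sup_r|z_r|$ given the past at time $s$ is bounded. Hence

$$
\mathbb P(A_s)\le\varepsilon+\mathbb E\big[z_\tau;A_s\cap\{\tau\le\theta\}\big]\le\varepsilon+C\sqrt{\mathbb P(A_s)\,\mathbb P(s<\tau\le\theta)} .
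$$

So $\mathbb P(A_s)\le2\varepsilon+C\,\mathbb P(s<\tau\le\theta)$. Integrating over $s\le\theta_0$ gives
$$\mathbb E[\tau\wedge\zeta]\le C(\mathbb EK(\tau)+\varepsilon).$$
Finally,
$$\mathbb P(\tau>\zeta)\le\frac{\mathbb E[\tau\wedge\zeta]}{\theta_0}+\mathbb EB_{\tau\wedge\zeta}^2\le C\,\mathbb E[\tau\wedge\zeta],$$
and (5.1) follows.

*Step 2: Section 3.2 carries over.* In the proof of Proposition 3.2, take $\Phi(x)=U_z(\theta,f+xk)$. Give the first problem in $D$ the moneyness $z'=z+\int_0^\varepsilon F$. Since $U_z$ is $1$-Lipschitz in $z$, identity (3.5) is unchanged.

In (3.6), transfer $\tau'$ together with its decision to let the option lapse. Transfer $\tau''$ by following it until $\theta-\varepsilon$ and then exercising if in the money. Relative to the initial moneyness, lapsing pays $-z'$ in the first problem and $-z$ in the second. The bound (3.7) therefore holds with $m=\mathbb E[\tau'\wedge\theta]+\mathbb E[\tau''\wedge\theta]$, up to an additional term

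$$
|z'-z|\,\big(\mathbb P(\tau'=\infty)+\mathbb P(\tau''>\theta-\varepsilon)\big)\le C\varepsilon gm .
$$

This term is absorbed in (3.7) because $\lambda\le a_0$. The bound $\limsup m\le C\lambda$ now follows from (5.1), and the rest of the proof is unchanged.

The proof of Proposition 3.3 then applies as written when $z\ge3$ and $h$ is small. Indeed, up to the time $\zeta$ used there, the data satisfy the conditions of Step 1 with a larger $\Gamma$. The constants $a_0,a_1,c_1$ now depend on $\Gamma$.

*Step 3: Proposition 4.3 carries over.* Now $\bar u_t=U_{\bar Z_t-z_*}(T-t,\bar f_t)$. Implication (4.4) remains true since $U_z\ge U$. Implication (4.3) remains true when $z\ge C_0T$, because lapsing then pays at most $-C_0\theta$ relative to $z$.

For $t\in[t_1,t_2]$, the path $w$ contributes
$$\int_1^tK(t-r)\,dw_r\ge cH_1r_0^2-CH_2b$$
to the average. Choose $H_1$ large, then $H_2$ as before, then $b$ small, so that this is at least $z_*+C_0T+5$. Add the condition $|\bar Z_1|\le1$ to $A_0$. Anderson's inequality, applied to $(\bar Z_1,\bar f_1)$, still gives $\mathbb P(A_0)\ge c$.

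On $A_0$ we have $C_0T+3\le\bar Z_t-z_*\le\Gamma$ and $|\bar f_t|\le\Gamma$ for $t\in[t_1,t_2]$. Here $\Gamma\ge1/(T-t_2)$ is determined by $w$, so it can be fixed before $a_1$. Proposition 4.3 thus holds with the condition $3\le\bar Z_\rho-z_*\le\Gamma$, $|\bar f_\rho|\le\Gamma$ added to $A$.

*Step 4: conclusion.* Since $T\ge2$, the variable $Z_T$ is $\mathcal G_T$-measurable, so $Z_T=\bar Z_T$. Hence, for every rule $\sigma$,

$$
(Z_\sigma-z_*)\mathbf 1_{\{\sigma\le T\}}=(\bar Z_\sigma-z_*)\mathbf 1_{\{\sigma\le T\}}+(Z-\bar Z)_{\sigma\wedge T}.
$$

The best rule is again the first zero $\bar\tau$ of $\bar u$. On $A$, the conditional gain from following it after $\rho$ is $\delta+Y$, where $Y$ is defined with $q(s)=\mathbb P(\bar\tau\wedge T>\rho+s\mid\mathcal G_\rho)$. The proof of Theorem 4.4 now gives the claim. $\square$

We have not proved a matching upper bound for the call.
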